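\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\n}{\mathfrak{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ib}{\mathcal{I}^\flat}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Bootstrap Validity for\\
Nonparametric Change Point Detection in Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the bootstrap validity theorem for the Gaussian
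process change-point test of Avanesov (2019). As printed, the theorem is
false for two independent reasons: the covariates are unrestricted, and
the required size of the calibration sample ignores the length of the
series. We give a counterexample for each. With these hypotheses
corrected, we prove the entire conclusion, uniformly over all windows and
thresholds, for sub-Gaussian noise and both smoothness classes. The proof
consists of four short lemmas. One of the original assumptions is removed
and another is weakened.
\end{abstract}

\section{Introduction}

A common way to detect a break in a regression function is to slide a
window along the data and compare its two halves by a likelihood ratio.
The critical levels depend on the joint law of many dependent statistics,
so they are obtained by bootstrap. See \cite{BA} for parametric models and
\cite{Av} for a likelihood based on Gaussian process regression. The main
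result of the latter paper, \cite[Theorem 3.1]{Av}, asserts that a residual
bootstrap reproduces this joint law. The argument there passes through
fourteen lemmas, including a multi-parameter Slepian interpolation and a
surface area computation in a lifted space. We know of no other treatment
of the theorem.

The statistics are indefinite quadratic forms, and their effective rank
may be far smaller than the logarithm of their number. Normal
approximations such as \cite{Ko} therefore do not cover them. Neither do
the anti-concentration bounds for convex sets \cite{CK} or for a single
quadratic form \cite{ChK}.

The printed statement cannot be proved, since it is false. This paper
provides
\begin{itemize}
\item a corrected theorem with the same conclusion;
\item a short proof, which uses no normal limit, no Slepian interpolation
      and no surface measure;
\item two counterexamples, which show that neither correction can be
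      omitted even when the other is made.
\end{itemize}

We work under the null hypothesis $y_i=f^*(X_i)+\eps_i$, $1\le i\le N$.
The covariates $X_i$ are deterministic points of a compact set
$\mathcal X$. The $\eps_i$ are independent copies of a fixed centered
sub-Gaussian variable of positive variance.

Section \ref{approach} recalls the test and Section \ref{theory} states the
results. The theorem is proved in Appendices \ref{mainproof}--\ref{design}.
Appendix \ref{examples} contains the counterexamples.

\section{The approach}\label{approach}

Let $\n$ be the set of window sizes, with minimum $n_-$ and maximum $n_+$.
Let $J$ be the set of pairs $j=(n,t)$ with $n\in\n$ and $n\le t\le N-n$.
The window of $j$ has the left half $\{t-n+1,\dots,t\}$ and the right half
$\{t+1,\dots,t+n\}$. Whenever $j$ and $n$ occur together, $n$ is the first
entry of $j$.

Given a covariance function $k$, write $K$, $K_l$, $K_r$ for the matrix
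$\sigma^2I+\rho\,(k(X_i,X_{i'}))_{i,i'}$ on the window and on its halves.
The statistic $A_n(t)$ of \cite{Av} is
\[
A_j(y)=\tfrac12y^TB_jy,\qquad B_j=K^{-1}-K_l^{-1}\oplus K_r^{-1},
\]
where $B_j$ is extended by zeros outside the window.

For calibration, take a set $\Ib$ of $m$ indices and fit a Gaussian process
regression to these observations. Let $\hat y_i$, $i\le N$, be the
predictions and $\hat\eps_i=y_i-\hat y_i$ the residuals. The bootstrap
responses are $y^\flat=\hat y+\eps^\flat$. Under the bootstrap measure
$\P^\flat$, the $\eps_i^\flat$ are independent uniform draws from the $2m$
numbers $\pm\hat\eps_{i'}$, $i'\in\Ib$.

\section{Theoretical results}\label{theory}

\subsection{Assumptions and definitions}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$
for the spectral and Frobenius norms. Inequalities between vectors and
squares of vectors are coordinatewise.

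\begin{assumption}\label{askernel}
$k(x,x')=\sum_{l\ge1}\mu_l\psi_l(x)\psi_l(x')$, where the $\psi_l$ are
orthonormal in $L_2(\nu)$ for a probability measure $\nu$,
$\|\psi_l\|_\infty\le C_\psi$, and $\mu_l\asymp l^{-2\aleph}$ with
$\aleph>1/2$.
\end{assumption}

This is contained in \cite[Assumptions 3.1, 3.2]{Av}. The reproducing kernel
Hilbert space $\HH$ of $k$ has the norm
$\|\sum h_l\psi_l\|_\HH^2=\sum h_l^2/\mu_l$. As in \cite{Av}, there are two
cases for $f^*=\sum f_l\psi_l$. They determine the parameter $\rho=\rho_M$
used for $M$ observations and an exponent $\kappa$:
\[
\begin{array}{llll}
\text{Sobolev:}&\sum l^{2\aleph}f_l^2<\infty,&\rho_M=C_\rho/\log M,
 &\kappa=\frac{\aleph-1/2}{2\aleph};\\[4pt]
\text{H\"older:}&\sum l^{\aleph}|f_l|<\infty,
 &\rho_M=C_\rho(M\log^{2\aleph}M)^{-1/(2\aleph+1)},
 &\kappa=\frac{\aleph}{2\aleph+1}.
\end{array}
\]
In both cases $f^*\in\HH$. Each of $K,K_l,K_r$ may use either $\rho_n$ or
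$\rho_{2n}$; both lie in $[\rho_n/2,\rho_n]$ for large $n$. Put
\[
L=\log(|\n|N),\quad \Delta_f=\Big(\frac{\log m}{m}\Big)^\kappa,\quad
d_n=(n\rho_n)^{1/(2\aleph)},\quad d_-=d_{n_-}.
\]
The number $d_n$ plays the role of the rank of $B_j$. For large $n$ it
increases and exceeds a positive power of $n$, while $d_n/n$ decreases to
zero.

\begin{assumption}\label{asdesign}
There is $c_0>0$ such that for every $n\in\n$, every set $W$ of $n$
consecutive indices and every $h\in\HH$,
\[
c_0\,n\|h\|_{L_2(\nu)}^2\le\sum_{i\in W}h(X_i)^2+\|h\|_\HH^2/\rho_n .
\]
\end{assumption}

In words, each half-window covers $\mathcal X$ at the resolution of the
prior.

\begin{assumption}\label{asfit}
$\max_{i\le N}|\hat y_i-f^*(X_i)|=O_\P(\Delta_f)$.
\end{assumption}

This is the external input that \cite{Av} takes from \cite{YBP}. There it
is proved for independent uniform covariates on an interval, under
Assumption \ref{askernel} with $O(l)$-Lipschitz $\psi_l$
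\cite[Corollary 2.1 and Remark 2.1]{YBP}. It does not hold for arbitrary
covariates, so we list it as a hypothesis. Nothing else about $\hat y$ is
used.

\begin{remark}
Covariates drawn independently from $\nu$ satisfy Assumption
\ref{asdesign} with probability tending to one if $d_-L=o(n_-)$; see
Remark \ref{iid}. Under \eqref{growth} below, this holds in the H\"older
case and in the Sobolev case with $\aleph\ge7/13$. It holds for every
$\aleph>1/2$ if $N$ is polynomial in $n_-$.
\end{remark}

\subsection{Bootstrap validity}

\begin{theorem}\label{main}
Let the null hypothesis and Assumptions \ref{askernel}--\ref{asfit} hold, in
the Sobolev or the H\"older case. Let $n_-\to\infty$ and
\begin{align}
L^{14}/n_-&\to0,\label{growth}\\
\Delta_f\sqrt{n_+L}&\to0.\label{calib}
\end{align}
Then, in probability,
\begin{equation}\label{claim}
\sup_{a\in\R^J}\big|\P\{A(y)<a\}-\P^\flat\{A(y^\flat)<a\}\big|\to0 .
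\end{equation}
\end{theorem}

The conclusion is that of \cite[Theorem 3.1]{Av}. The statement there has no
counterpart of Assumption \ref{asdesign}. It requires, for some
$\gamma,\delta>0$,
\begin{equation}\label{old}
L^{15}/n_-^{1-6\gamma}\to0,\qquad \Delta_f\,n_+^{1/2+\delta+\gamma}\to0,
\end{equation}
and a bound on the off-diagonal part of $K^{-1}$ applied to $\E y$
\cite[Assumption 3.3]{Av}. We do not need this bound, and \eqref{growth} is
weaker than the first condition in \eqref{old}.

Condition \eqref{calib} follows from \eqref{old} whenever
$L=O(n_+^{2\delta+2\gamma})$. This is automatic if $36\gamma+30\delta\ge1$
or if $N$ is polynomial in $n_+$. The argument of \cite{Av} also needs it,
since its last step discards a term of order $n^{-\delta/2}\sqrt{\log|J|}$.

The proof compares the real and the bootstrap statistics with one reference
model. Its four steps and their origins are as follows.
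\begin{itemize}
\item Lemma \ref{approx} makes the noise Gaussian off the diagonal of $B_j$.
We separate the diagonal as in \cite{Av}, smooth by the soft-max as in
\cite{CCK}, and use a continuous form of the randomized Lindeberg method of
\cite{DZ}, which was applied to polynomials in \cite{Ko}.
\item Lemma \ref{compare} changes the Gaussian mean and variance, using only
that the windows are intervals. It combines a Margulis--Russo type
derivative formula with the classical count of pivotal coordinates of a
Boolean formula of bounded width; see \cite{Bo}.
\item Lemma \ref{anti} gives anti-concentration by one integration by parts.
This device is used in \cite{CK} for polyhedra and convex sets. Our sets are
not convex and the gradients may vanish, which we handle by Harris'
inequality.
\item Lemma \ref{matrices} bounds the matrices $B_j$ by standard kernel
ridge regression identities.
\end{itemize}

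\subsection{Necessity of the corrections}

\begin{proposition}\label{false}
There are two examples which satisfy all hypotheses of
\cite[Theorem 3.1]{Av} and Assumption \ref{asfit}, with $\hat y$ the Gaussian
process fit, such that
\begin{enumerate}
\item[(a)] in the first, \eqref{calib} holds and the supremum in
\eqref{claim} is eventually at least $1/18$;
\item[(b)] in the second, Assumption \ref{asdesign} holds, the noise is
Gaussian, and the supremum in \eqref{claim} tends to $1$ in probability.
\end{enumerate}
\end{proposition}

We do not claim that Assumption \ref{asdesign} is the weakest possible
condition on the covariates, nor that the factor $\sqrt L$ in \eqref{calib}
is needed for every design.

\appendix

\section{Proof of the bootstrap validity result}\label{mainproof}

By rescaling, assume $\sigma^2=\E\eps_1^2=1$. We use three standard bounds
for the $L_p$ norms of random variables, $p\ge2$; see \cite{Ve}.
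\begin{itemize}
\item $\|u^T\xi\|_p\lesssim\sqrt p\,|u|$ if the $\xi_i$ are independent,
centered and uniformly sub-Gaussian.
\item $\|Z^TMZ-\operatorname{tr}M\|_p\lesssim\sqrt p\,\|M\|_F+p\|M\|$ if
$Z$ is standard Gaussian.
\item For $p\asymp L$, the $L_p$ norm of a maximum of $e^{O(L)}$ variables is
at most a constant times the largest of their $L_p$ norms.
\end{itemize}
Note that $|J|\le e^L$ and $N\le e^L$.

Let $f=(f^*(X_i))_{i\le N}$ and $b_j=B_jf$. Write
$B_j=E_j+\operatorname{diag}(D_j)$, where $E_j$ has zero diagonal, and set
\[
T_j(x,z)=A_j(f)+b_j^Tx+\tfrac12x^TE_jx+\tfrac12D_j^T(z+\one).
\]
Then $A_j(f+x)=T_j(x,x^2-\one)$, and $T_j$ is affine in each pair
$(x_i,z_i)$. From now on $Z$ is standard Gaussian in $\R^N$, and $z$ is a
copy of $\eps^2-\one$ independent of $Z$. The reference model is $T(Z,z)$.
We measure $T_j$ on the scale $v_j$, where
\[
v_j=\max\big\{\sqrt{d_n},\ |b_j|-4\sqrt L\big\},\qquad
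\omega=1+\sqrt{L/d_-}.
\]
These definitions give
\begin{equation}\label{scale}
|b_j|+\sqrt L\le5\omega v_j,\qquad \omega\lesssim\sqrt L .
\end{equation}

Call a random vector $x=g+\xi$ \emph{admissible} if $g$ is deterministic,
the $\xi_i$ are independent, identically distributed, centered and
sub-Gaussian with a bounded constant, and, with $s^2=\E\xi_1^2$,
\[
\|g\|_\infty+|s-1|+|\E\xi_1^4-\E\eps_1^4|\lesssim\Delta_f .
\]
All $o(1)$ terms below are uniform in the thresholds $a$, and in admissible
$x$ with given constants.

\begin{proof}[Proof of Theorem \ref{main}]
The vector $y-f=\eps$ is admissible. By Assumption \ref{asfit} and
Chebyshev's inequality, for $q=2,4$ and a small $c>0$,
\[
\frac1m\sum_{i\in\Ib}\hat\eps_i^{\,q}=\E\eps_1^q+O_\P(m^{-1/2}+\Delta_f),
\qquad \frac1m\sum_{i\in\Ib}e^{c\hat\eps_i^2}=O_\P(1).
\]
Also $m^{-1/2}\le\Delta_f$. So on a set of arbitrarily high probability,
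$y^\flat-f=(\hat y-f)+\eps^\flat$ is admissible under $\P^\flat$.

Fix $\epsilon\in(0,1)$, put $\eta=\epsilon/(\omega\sqrt L)$, and let $x$ be
admissible. By Lemma \ref{matrices},
\begin{equation}\label{center}
|A_j(f+x)-T_j(x,x^2-\E x^2)|=\tfrac12|D_j^T(\E x^2-\one)|
\lesssim\Delta_fd_n .
\end{equation}
We have $\omega^2d_n\lesssim d_n+Ln/n_-\lesssim n$. Hence
$\Delta_fd_n/(\eta v_j)\lesssim\Delta_f\sqrt{nL}/\epsilon\to0$, and the
difference in \eqref{center} is eventually below $\eta v_j$.

Lemma \ref{approx} replaces $T(x,x^2-\E x^2)$ by $T(g+sZ,z)$. Lemma
\ref{compare}, applied given $z$ with $w=2n_+$, replaces this by $T(Z,z)$ at
a cost of $O(\Delta_f\sqrt{n_+L})$. Therefore
\[
\P\{T(Z,z)<a-3\eta v\}-o(1)\le\P\{A(f+x)<a\}\le\P\{T(Z,z)<a+3\eta v\}+o(1).
\]
The outer probabilities do not depend on $x$. By Lemma \ref{anti} they
differ by at most $C\sqrt\epsilon+o(1)$, with $C$ independent of $\epsilon$.
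Apply this to $x=y-f$ and to $x=y^\flat-f$, and let $\epsilon\downarrow0$.
\end{proof}

\section{Gaussian approximation}

\begin{lemma}\label{approx}
Let Assumptions \ref{askernel}, \ref{asdesign} and \eqref{growth} hold, and
let $\Delta_f\sqrt{n_+}=O(1)$. Put $\eta=\epsilon/(\omega\sqrt L)$ for a
fixed $\epsilon>0$. For admissible $x$, let $U=T(x,x^2-\E x^2)$ and
$V=T(g+sZ,z)$. Then
\[
\P\{U<a\}\le\P\{V<a+2\eta v\}+o(1),
\]
and the same holds with $U$ and $V$ exchanged.
\end{lemma}

\begin{proof}
\emph{Smoothing.} For $q\in\R^J$ let $F(q)=L^{-1}\log\sum_je^{Lq_j}$, so that
$0\le F(q)-\max_jq_j\le1$. The gradient $\pi=\nabla F$ is a probability
vector. Let $\Psi=h\circ F$, where $h:\R\to[0,1]$ is smooth, equals $1$ on
$(-\infty,1]$ and vanishes on $[2,\infty)$. The $r$th derivative of $F$ in a
direction $u$ is $L^{r-1}$ times the $r$th cumulant of $u$ under $\pi$. Thus
\begin{equation}\label{soft}
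\sum_{j,j'}|\partial_j\partial_{j'}\Psi|\lesssim L,\quad
|\partial_u^3\Psi|\lesssim L^2\sum_j\pi_j|u_j|^3,\quad
\pi_j(q+u)\le e^{2L\|u\|_\infty}\pi_j(q).
\end{equation}
Put $Q_j=(T_j-a_j)/(\eta v_j)$, $\zeta_i^1=(x_i,x_i^2-\E x_i^2)$ and
$\zeta_i^0=(g_i+sZ_i,z_i)$. It suffices to prove
$\E\Psi(Q(\zeta^1))-\E\Psi(Q(\zeta^0))\to0$. The pairs $\zeta_i^1$ and
$\zeta_i^0$ have the same mean. The difference $\Gamma_i$ of their
covariance matrices has entries $\Gamma_{i,11}=0$, $\Gamma_{i,12}=O(1)$ and
$\Gamma_{i,22}=O(\Delta_f)$.

\emph{Interpolation.} Take independent pairs $\zeta_i$, independent also of
$\zeta^0,\zeta^1$, with law
$\theta\operatorname{Law}(\zeta_i^1)+(1-\theta)\operatorname{Law}(\zeta_i^0)$.
Let $\tilde x$ be the vector of their first coordinates, and write
$Q=Q(\zeta)$. The gradient of $Q_j$ in the $i$th pair is
\[
G_{ij}=\big((b_j+E_j\tilde x)_i,\ \tfrac12D_{j,i}\big)/(\eta v_j).
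\]
It does not depend on $\zeta_i$, and it vanishes unless $i$ is in the window
of $j$. Let $G_i$ be the matrix with rows $G_{ij}$. Differentiating the
product measure gives
\[
\frac{d}{d\theta}\E\Psi(Q)=\sum_i\E\big[\Psi(Q+G_i(\zeta_i^1-\zeta_i))
-\Psi(Q+G_i(\zeta_i^0-\zeta_i))\big].
\]
Expand both terms to second order at $Q$. The terms of order zero and one
cancel. We show that the rest is $o(1)$ uniformly in $\theta$. We use
repeatedly that $1/\eta\lesssim L$, and that the restriction of $g$ to any
window has norm $O(1)$.

\emph{Second order.} By \eqref{soft}, these terms contribute at most
$CL\,\E\max_{j,j'}|\sum_iG_{ij}\Gamma_iG_{ij'}^T|$. Lemma \ref{matrices}
gives $|D_{j'}|/v_{j'}\lesssim\sqrt{d_-/n_-}\le1$. So the entries
$\Gamma_{i,22}$ contribute $O(L^3\Delta_f)=O(L^3n_-^{-1/2})$.

The entries $\Gamma_{i,12}$ produce sums $u^T(b_j+E_j\tilde x)$, where $u$ is
deterministic and $|u|\lesssim|D_{j'}|$. Such a sum has $L_p$ norm
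$\lesssim|u|(|b_j|+\sqrt p)$. So these entries contribute at most
\[
CL^3\max_j\frac{|b_j|+\sqrt L}{v_j}\sqrt{\frac{d_-}{n_-}}
\lesssim L^{7/2}n_-^{-1/4}\to0 .
\]
In the H\"older case the last bound follows from \eqref{scale} and
$d_-\lesssim\sqrt{n_-}$. In the Sobolev case it follows from
$|b_j|^2\lesssim\log n\le L$ and $v_j\ge\sqrt{d_-}$.

\emph{Remainder.} Put $\tau=(n_-\rho_{n_-})^{-1/2}$. In both cases
$\tau\lesssim n_-^{-1/4}$ and $\tau^2\lesssim d_-L/n_-$. By Lemma
\ref{matrices}, there is a variable $Y\ge1$ with
$\|Y\|_{4L}\lesssim\sqrt L$ such that for all $i,j$
\begin{equation}\label{grad}
|G_{ij}|\le\frac{|b_{j,i}|+Y\sqrt{d_n/n}}{\eta v_j}\lesssim\frac{Y\tau}\eta,
\qquad \frac{|b_{j,i}|}{v_j}\lesssim\tau .
\end{equation}
Let $\zeta^{(i)}$ be $\zeta$ with $\zeta_i$ replaced by an independent copy
$\zeta_i'$. Put
\[
S_i=|\zeta_i|+|\zeta_i^0|+|\zeta_i^1|,\qquad
R_i=L\,(S_i+|\zeta_i'|)\max_j|G_{ij}| .
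\]

On $\{R_i>1\}$ the $i$th remainder is $\lesssim R_i^3\le R_i^{2L}$. The pairs
have $L_p$ norms $O(p)$, so \eqref{grad} gives
$\|R_i\|_{2L}\lesssim L^{7/2}\tau\to0$. The total contribution of these
events is therefore $O(Ne^{-2L})=o(1)$.

On $\{R_i\le1\}$, the weights $\pi_j$ along both Taylor segments are at most
$e^2\pi_j(Q(\zeta^{(i)}))$. So the $i$th remainder is
$\lesssim L^2S_i^3\sum_j\pi_j(Q(\zeta^{(i)}))|G_{ij}|^3$. The last sum is
independent of $S_i$ and has the same law as $\sum_j\pi_j(Q)|G_{ij}|^3$.
Summing over $i$ and using \eqref{grad} and \eqref{scale}, we get a total of
order at most
\begin{align*}
L^2\,\E\max_j\sum_i|G_{ij}|^3
&\lesssim L^2\eta^{-3}\big(\omega^2\tau+L^{3/2}n_-^{-1/2}\big)\\
&\lesssim L^{7/2}\omega^5\tau+L^5\omega^3n_-^{-1/2}.
\end{align*}
Since $\omega^5\lesssim1+L^{5/2}/\sqrt{d_-}$ and $\omega^3\lesssim L^{3/2}$,
this is $O(L^{7/2}n_-^{-1/4}+L^{13/2}n_-^{-1/2})$, which tends to zero by
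\eqref{growth}.
\end{proof}

\section{Gaussian comparison}

\begin{lemma}\label{compare}
Let $S\subset\R^N$, $N\ge2$, be a finite intersection of Borel sets, each
depending on at most $w$ consecutive coordinates. For $g\in\R^N$ and
$s\in[1/2,2]$,
\[
|\P\{g+sZ\in S\}-\P\{Z\in S\}|
\lesssim(\|g\|_\infty+|s-1|)\big(\sqrt{w\log N}+\log N\big).
\]
\end{lemma}

\begin{proof}
Put $s_\theta=1+\theta(s-1)$ and $Y=\theta g+s_\theta Z$. Cut
$\{1,\dots,N\}$ into consecutive blocks $W$ of length $w$, the last possibly
shorter. Differentiating the density of $Y$ gives
\[
\frac d{d\theta}\P\{Y\in S\}=\sum_W\E[1_S(Y)\ell_W],\qquad
\ell_W=\frac1{s_\theta}\sum_{i\in W}\big(g_iZ_i+(s-1)(Z_i^2-1)\big).
\]
Resample the block $W$ independently, obtaining $Y^W$ and $\ell'_W$. Then
$\E[1_S(Y)\ell_W']=0$. Exchanging the two copies of the block shows that
\[
\E[1_S(Y)\ell_W]=\E\big[1\{Y\notin S,\ Y^W\in S\}(\ell_W'-\ell_W)\big],
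\]
because the event that both points lie in $S$ contributes zero.

If $Y\notin S$, fix a constraint that $Y$ violates. We can have $Y^W\in S$
only if $W$ meets the coordinates of this constraint, and at most two blocks
do. So the derivative is at most $2\,\E\max_W|\ell_W'-\ell_W|$ in absolute
value. The standard moment bounds with $p\asymp\log N$ finish the proof.
\end{proof}

\section{Anti-concentration inequality}

\begin{lemma}\label{anti}
Let Assumptions \ref{askernel} and \ref{asdesign} hold and $n_-\to\infty$.
Put $M=\max_j(T_j(Z,z)-a_j)/v_j$. Uniformly in $a$ and in bounded intervals
$I$,
\[
\P\{M\in I\}^2\lesssim|I|\,\omega\sqrt L+o(1).
\]
\end{lemma}

\begin{proof}
Condition on $z$, which only shifts $a$. Then
$q_j=(T_j(\cdot,z)-a_j)/v_j$ is a nonconstant polynomial. So $M$ has no
atoms, and we may take $I$ open. Almost surely all maximizing indices give
the same polynomial, which we call $q_*$.

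\emph{Integration by parts.} Let $\LL=\sum_i(\partial_i^2-x_i\partial_i)$,
$F=\beta^{-1}\log\sum_je^{\beta q_j}$ and $\pi_j=e^{\beta(q_j-F)}$. Then
\[
\LL F=\sum_j\pi_j\LL q_j
+\beta\Big(\sum_j\pi_j|\nabla q_j|^2-\Big|\sum_j\pi_j\nabla q_j\Big|^2\Big)
\ge-\max_j|\LL q_j| .
\]
With $h(u)=|I\cap(-\infty,u)|$, Gaussian integration by parts gives
\[
\E[1_I(F)|\nabla F|^2]=-\E[h(F)\LL F]\le|I|\,\E\max_j|\LL q_j| .
\]
Here $\LL q_j=-(b_j^TZ+Z^TE_jZ)/v_j$. By Lemma \ref{matrices},
$\|E_j\|\le2$ and $\|E_j\|_F\lesssim v_j$. With \eqref{scale} this yields
$\E\max_j|\LL q_j|\lesssim\omega\sqrt L$. Let $\beta\to\infty$ and apply
Fatou's lemma:
\begin{equation}\label{ibp}
\E[1_I(M)|\nabla q_*|^2]\lesssim|I|\,\omega\sqrt L .
\end{equation}

\emph{The gradient is rarely small.} We have $\nabla q_j=(b_j+E_jZ)/v_j$.
Projection on $b_j$ and a union bound show that, with probability at least
$1-e^{-L}$,
\begin{equation}\label{lin}
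|b_j+E_jZ|\ge|b_j|-4\sqrt L\quad\text{for all }j.
\end{equation}

By Lemma \ref{matrices} and $\|D_j\|_\infty\to0$, the matrix $E_j$ has
eigenvalues $\lambda_1,\dots,\lambda_r\gtrsim1$ with $r\gtrsim d_n$. Let
$Y_1,\dots,Y_r$ be the squared coordinates of $b_j+E_jZ$ along corresponding
orthonormal eigenvectors. They are independent, and
$\E e^{-Y_l}\le(1+2\lambda_l^2)^{-1/2}$. So for a small $c>0$ the event
$\mathcal B_j=\{\sum_lY_l\le cd_n\}$ has probability at most $e^{-cd_n}$.

Completing squares, $T_j$ is $\sum_lY_l/(2\lambda_l)$ plus a variable
independent of the $Y_l$. Thus $\{q_j\ge u\}$ is increasing in these
variables, while $\mathcal B_j$ is decreasing. Harris' inequality \cite{Ha}
says that an increasing and a decreasing event of independent real variables
are negatively correlated. Hence, for every $u$,
\begin{equation}\label{harris}
\P(\mathcal B_j\cap\{q_j\ge u\})\le e^{-cd_n}\P\{q_j\ge u\}.
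\end{equation}

\emph{Conclusion.} Let $2p=\P\{M\in I\}>0$, and choose $u$ with
$\P\{M\in I,M<u\}=p$. For fixed $n$ and $t$ in one residue class modulo
$2n$, the windows are disjoint. So over such a class
$p\le\P\{M<u\}\le\prod_t(1-\P\{q_{(n,t)}\ge u\})$. Adding up the classes,
\[
\sum_t\P\{q_{(n,t)}\ge u\}\le2n\log(1/p).
\]
If $M\ge u$, \eqref{lin} holds and none of the events in \eqref{harris}
occurs, then $|\nabla q_*|\gtrsim1$ by the definition of $v_j$. Therefore
\eqref{ibp} gives
\[
p=\P\{M\in I,M\ge u\}\le C|I|\,\omega\sqrt L+e^{-L}
+\log(1/p)\sum_{n\ge n_-}2ne^{-cd_n}.
\]
The last sum tends to zero. Multiply by $p$ and use $p\log(1/p)\le1$.
\end{proof}

\section{Bounds for Gaussian process regression}\label{design}

\begin{lemma}\label{matrices}
Under Assumptions \ref{askernel} and \ref{asdesign}, for large $n_-$ and all
$i,j$,
\[
\|B_j\|\le1,\quad |D_{j,i}|+\sum_{i'}(B_j)_{ii'}^2\lesssim\frac{d_n}n,\quad
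|b_j|^2\lesssim\frac1{\rho_n},\quad b_{j,i}^2\lesssim\frac{d_n}{n\rho_n}.
\]
Moreover, for some $c>0$, at least $cd_n$ eigenvalues of $B_j$ exceed $c$.
\end{lemma}

\begin{proof}
Write $\|h\|_\nu=\|h\|_{L_2(\nu)}$. We have
$\sum_l(n+1/(\rho_n\mu_l))^{-1}\lesssim d_n/n$, so the Cauchy--Schwarz
inequality gives
\begin{equation}\label{sup}
\|h\|_\infty^2\lesssim\frac{d_n}n\big(n\|h\|_\nu^2+\|h\|_\HH^2/\rho_n\big).
\end{equation}

Let $K$ stand for any of the three matrices defining $B_j$. Then
$K=I+\rho\Phi\Phi^*$, where $\Phi$ evaluates $h\in\HH$ at the relevant
covariates. With $S=\rho^{-1}I+\Phi^*\Phi$ we have
$K^{-1}\Phi=\rho^{-1}\Phi S^{-1}$ and $H:=I-K^{-1}=\Phi S^{-1}\Phi^*$, and
also
\begin{equation}\label{var}
y^TK^{-1}y=\min_{h\in\HH}\big\{|y-\Phi h|^2+\|h\|_\HH^2/\rho\big\}.
\end{equation}
Assumption \ref{asdesign} and \eqref{sup} give
$H_{ii}=\sup_hh(X_i)^2/\langle h,Sh\rangle_\HH\lesssim d_n/n$. Since
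$0\preceq H\preceq I$, we have $\sum_{i'}H_{ii'}^2\le H_{ii}$. Taking
$y=\Phi f^*$ and $h=f^*$ in \eqref{var} gives
$|K^{-1}\Phi f^*|^2\le\|f^*\|_\HH^2/\rho$. By Cauchy--Schwarz,
\[
(K^{-1}\Phi f^*)_i^2\le\rho^{-2}H_{ii}\langle f^*,S^{-1}f^*\rangle_\HH
\le H_{ii}\|f^*\|_\HH^2/\rho .
\]
These estimates for the three matrices give all the upper bounds.

Now let $u\in\operatorname{span}(\psi_1,\dots,\psi_r)$. Let $y_u$ equal
$u(X_i)$ on the left half and $-u(X_i)$ on the right half. Apply Assumption
\ref{asdesign} to $u-h$ on the left and to $u+h$ on the right, and add. With
$\Phi$ taken on the whole window, this gives
\[
2c_0n\|u\|_\nu^2\le|y_u-\Phi h|^2+2(\|h\|_\HH^2+\|u\|_\HH^2)/\rho_n .
\]
Use this in \eqref{var} for the whole window, and take $h=\pm u$ in
\eqref{var} for the halves. We obtain
\[
y_u^TB_jy_u\ge c_0n\|u\|_\nu^2-5\|u\|_\HH^2/\rho_n\ge\tfrac12c_0n\|u\|_\nu^2
\]
if $r=\lfloor c'd_n\rfloor$ with $c'$ small. The form $u\mapsto|y_u|^2$ has
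trace at most $2nrC_\psi^2$. So $|y_u|^2\le4nC_\psi^2\|u\|_\nu^2$ on a
subspace of dimension at least $r/2$. There $u\mapsto y_u$ is injective and
$y_u^TB_jy_u\gtrsim|y_u|^2$. The min-max principle gives the last claim.
\end{proof}

The proof of Theorem \ref{main} is now complete.

\begin{remark}[Random covariates]\label{iid}
Let the $X_i$ be independent with law $\nu$, and let $d_-L=o(n_-)$. Take
$r=n^C$ with a large integer $C$. The part of $h$ beyond $\psi_r$ has
squared sup-norm $O(r^{1-2\aleph})\|h\|_\HH^2\le\|h\|_\HH^2/(n\rho_n)$. So it
suffices to check Assumption \ref{asdesign} on the span of
$\psi_1,\dots,\psi_r$.

Give this span the squared norm $n\|h\|_\nu^2+\|h\|_\HH^2/\rho_n$. The forms
$h(X_i)^2+\|h\|_\HH^2/(n\rho_n)$, $i\in W$, are independent and nonnegative.
Their sum has mean $I$, and by \eqref{sup} their norms are at most
$R\asymp d_n/n$. For such forms the matrix Chernoff inequality
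\cite[Theorem 1.1]{Tr} bounds the probability that the sum has an eigenvalue
below $1/2$ by $re^{-1/(8R)}$. A union bound over the at most $e^L$ sets $W$
applies.
\end{remark}

\section{Counterexamples}\label{examples}

In both examples $\mathcal X=[0,1]$, $\nu$ is Lebesgue measure, $f^*=0$,
$\sigma=1$, $\rho_M=1/\log M$, $\n=\{n,\dots,2n\}$ and $\Ib=\{1,\dots,m\}$.
The eigenfunctions are trigonometric, so
\cite[Assumptions 3.1, 3.2]{Av} hold. Since $\E y=0$, so does
\cite[Assumption 3.3]{Av}.

\begin{proof}[Proof of Proposition \ref{false}(a)]
Take $k(x,x')=\min(x,x')$, so that $\aleph=1$ and $\kappa=1/4$. Let $m=n^3$
and $N=2m$. Then \eqref{calib} holds, and so does \eqref{old} with
$\gamma=\delta=1/10$. Let $\eps_i$ equal $2$ with probability $1/3$ and $-1$
otherwise. Put $t=N-n$, $X_t=X_{t+1}=1$, and $X_i=0$ for all other $i$.

Since $k(0,\cdot)=0$, the fit $\hat y=0$ is exact. Only $y_t$ and $y_{t+1}$
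enter $A_{(n,t)}$, and inverting a $2\times2$ matrix gives
\[
A_{(n,t)}(y)=-\rho_n\big(y_ty_{t+1}+o(1)\big)
\]
uniformly over $y_t,y_{t+1}\in\{\pm1,\pm2\}$. For large $n$ this is negative
with probability $5/9$ under $\P$, and with probability $1/2$ under
$\P^\flat$. Let all the other thresholds tend to infinity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{false}(b)]
Take standard Gaussian noise, $\aleph=100$, and
\[
k(x,x')=\sum_{l\in\mathbb Z}\mu(l)e^{2\pi\mathrm il(x-x')},\qquad
\mu(l)=(1+|l|)^{-200}.
\]
Let $n$, $m\asymp n^{1.02}$ and $r\asymp d_m$ be powers of two. Let $N=2nP$
with $\ell:=\log P\asymp n^{1/16}$. As $1.02\kappa>0.507$, \eqref{old} holds
with $\gamma=\delta=0.001$. Modulo $1$, put $X_i=i/r$ if $\lceil i/n\rceil$ is
odd, and $X_i=(i+1/2)/r$ otherwise.

\emph{The assumptions hold.} For a grid $G$ of $r$ equispaced points, the
discrete Parseval identity and Cauchy--Schwarz over aliased frequencies give
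\[
\|h\|_\nu^2\lesssim r^{-1}\sum_{x\in G}h(x)^2+r^{-200}\|h\|_\HH^2 .
\]
Any $n$ consecutive indices contain at least $n/(4r)$ copies of such a grid,
and $r\gtrsim d_{2n}$. This gives Assumption \ref{asdesign}.

The fit $g=\hat y$ is $2n$-periodic and takes at most $2r$ values. It is a
contraction applied to the averages of the noise at the $2r$ design points,
so each value is centered Gaussian with variance at most $2r/m$. Hence
$\|g\|_\infty=O_\P(\sqrt{r\log r/m})=O_\P(\Delta_f)$, which is Assumption
\ref{asfit}.

\emph{The top eigenvector.} Keep only the $P$ disjoint windows
$(n,n),(n,3n),\dots$, which share one matrix $B$. Put
$\alpha_q(p)=\sum_{l\equiv p\ (\mathrm{mod}\ q)}\mu(l)$. For $0\le p<2r$, the
vector $(e^{2\pi\mathrm ipX_i})_i$ is an eigenvector of $B$ with eigenvalue
\[
\big(1+2n\rho\,\alpha_{2r}(p)\big)^{-1}-\big(1+n\rho'\alpha_r(p)\big)^{-1},
\]
where $\rho$ and $\rho'$ are the parameters of the window and of its halves.
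The other eigenvalues vanish. The sequence $\alpha_q(0),\dots,\alpha_q(q)$ is
convex and symmetric. So $p=r$ minimizes $\alpha_{2r}$ and maximizes
$\alpha_r$.

Thus the top eigenvalue $\lambda$ has the eigenvector
$u=(1,\dots,1,-1,\dots,-1)/\sqrt{2n}$. By Lemma \ref{matrices},
$\lambda\asymp1$. By the bound on $H_{ii}$ in its proof, the eigenvalues of
$B$ satisfy $\sum_l|\lambda_l|\lesssim d_n$. Since
$m\rho_m\alpha_{2r}(r)\asymp1$, the fit shrinks the frequency $r$ only by a
constant factor. So $u^Tg$, which is the same in all the windows, is centered
Gaussian with variance of order $n/m$.

\emph{The real maximum.} Let $\theta=(1-1/\ell)/\lambda$. By convexity,
$-\log(1-\theta\lambda_l)\le(|\lambda_l|/\lambda)\log\ell$, whence
$\log\E e^{\theta A_j}\lesssim d_n\log\ell$. Markov's inequality and a union
bound give, with probability tending to one,
\[
\max_jA_j(y)\le\lambda\ell+Cd_n\log\ell .
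\]

\emph{The bootstrap maximum.} Lemma \ref{approx} and \eqref{center} do not
require \eqref{calib}. They let us replace $A_j(y^\flat)$ by $T_j(g+sZ,z)$,
with a shift $O(d_n)$ of the thresholds. By Bernstein's inequality and
$\|D_j\|_\infty\lesssim d_n/n$, the latter is within $O(d_n)$ of $A_j(g+sZ)$
in all the windows, with probability tending to one.

Select the window that maximizes $\operatorname{sign}(u^Tg)\,u^TZ$. This
maximum $W$ of $P$ independent standard normal variables satisfies
$W^2=2\ell+O_\P(\log\ell)$. The coordinates of $Z$ orthogonal to $u$ are
independent of the selection, so they contribute $O_\P(d_n)$ to the
statistic. Since $|s-1|\ell\to0$, in the selected window
\[
A_j(g+sZ)\ge\tfrac\lambda2\big(|u^Tg|+sW\big)^2-O_\P(d_n)
\ge\lambda\ell+\lambda|u^Tg|\sqrt\ell-O_\P(d_n).
\]
Now $|u^Tg|\sqrt\ell$ is of order $n^{1/32-1/100}$ in probability, while
$d_n\le n^{1/200}$. Hence the common threshold $\lambda\ell+n^{1/100}$
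separates the real maximum from the bootstrap maximum with probability
tending to one.
\end{proof}

\end{document}
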